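\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vv}[1]{\boldsymbol{#1}}

\begin{document}

\title{Sharp Uniqueness Thresholds for Symmetric Equilibria of Bayesian Interference Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ wireless devices that divide equal power budgets among $K$ flat-fading subchannels. Each device observes only the gains into its own receiver, and these observations are independent and identically distributed across devices. For two devices, Adlakha, Johari and Goldsmith proved that equal spreading is the only symmetric pure Bayes-Nash equilibrium, provided that a device must either spread equally or use a single subchannel. We remove this restriction and allow all power allocations, as well as mixed strategies.

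We prove that, for every $N$ and $K$, equal spreading is the only symmetric equilibrium whenever the cross gains at each receiver almost surely sum to at most \emph{three} times the direct gain. The constant $3$ is optimal: for any larger bound and all large $K$, there is a gain distribution with a continuous density that admits another symmetric equilibrium. For two devices and two subchannels we find the exact threshold, which is approximately $6.232$.

The symmetric equilibrium is also unique if, almost surely, no single cross gain exceeds the direct gain, however large the total interference. This constant is optimal among bounds that are independent of $N$ and $K$.
\end{abstract}

\section{Introduction}

Devices in an unlicensed band have to choose their transmit spectra without a coordinator. A receiver can measure the signals that reach it and report them to its transmitter, but it usually learns little about the other receivers. Devices that run the same algorithm also have no prearranged way to claim different parts of the band. We ask whether such devices, acting selfishly, must all spread their power evenly, or whether their private measurements can sustain some other use of the spectrum.

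When all gains are known to everyone, this competition is the Gaussian interference game of Yu, Ginis and Cioffi \cite{YGC}. For flat fading, Etkin, Parekh and Tse \cite{EPT} showed that equal spreading is the only pure equilibrium if the cross gains at each receiver sum to less than the direct gain. Uniqueness conditions for frequency-selective channels are given in \cite{SPB}, and the equilibria for two users and two subchannels are classified in \cite{RPD}.

The version with private gains was introduced by Adlakha, Johari and Goldsmith \cite{AJG}. Their main theorem on this game \cite[Theorem 2]{AJG} concerns two users with i.i.d.\ gain vectors. Each user is limited to $K+1$ actions: full power on one of the $K$ subchannels, or equal power on all of them. The theorem says that equal spreading is then the unique symmetric pure Bayes-Nash equilibrium, with no bound on the interference. Noam, Leshem and Messer \cite{NLM} obtained other approximate equilibria by assigning subbands to the users in advance; in their model each user has two actions. Neither paper treats the game in which users may shape their spectra freely. In that game a best response depends on the whole distribution of the interference, and users with different gains can rank the same two subchannels in opposite orders. The proof in \cite{AJG} rests on the fact that, with $K+1$ actions, the ranking does not depend on the gains.

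We keep the flat-fading model and the i.i.d.\ private information of \cite{AJG}, but allow arbitrary power allocations, mixed strategies, and any number $N\ge2$ of users. Write $g_{ji}$ for the power gain from transmitter $j$ to receiver $i$. In Section~\ref{sec:unique} we prove that, for every $K$, equal spreading is the unique symmetric equilibrium under either of the conditions
\[
\sum_{j\ne i}g_{ji}\le 3g_{ii}\ \text{ almost surely},\qquad\text{or}\qquad
\max_{j\ne i}g_{ji}\le g_{ii}\ \text{ almost surely}.
\]
The first is our main result. It covers games that also have asymmetric equilibria, so it cannot follow from a criterion for uniqueness among all equilibria.

In Section~\ref{sec:strong} we show that a bound on the interference is needed, so the theorem of \cite{AJG} becomes false if its restriction on actions is simply deleted. For every $N$ and $K$, we construct non-flat symmetric equilibria as soon as the constant $3$ is replaced by a number larger than
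\begin{equation}\label{eq:RK}
R_K=\min_{0<z<K-1}\left(z+\frac1z+\frac{K}{K-1-z}\right).
\end{equation}
For $K\ge3$ we have $3<R_K\le 3+2/(K-2)$, where the upper bound comes from $z=1$. Thus, for each $N$, the best constant valid for all $K$ is exactly $3$. The second condition is likewise the best of its form that is valid for all $N$ and $K$. For $N=K=2$ we prove that the exact threshold is $R_2\approx6.232$.

Two other lines of work are related. Chaitanya, Mukherji and Sharma \cite{CMS} study continuous power control over time when users know their incident gains. They prove that equilibria exist and give a heuristic for computing them from a variational inequality. We also start from the first order conditions, but use them to bound the variance of an equilibrium allocation. The bound involves the difference between an arithmetic and a harmonic mean. Shisha and Mond \cite{SM} bounded such differences by the range of the variable. Their inequality suggested our Lemma~\ref{lem:key}, which is an averaged bound in terms of the variance.

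\section{Bayesian Interference Games with Unrestricted Actions}
\label{sec:unique}

Section~\ref{sec:prelim} sets up the game and describes best responses. Sections~\ref{sec:total} and~\ref{sec:indiv} treat the two interference conditions in turn.

\subsection{Preliminaries}
\label{sec:prelim}

There are $N\ge2$ users and $K\ge2$ subchannels, and we put $M=N-1$. User $i$ chooses powers $P_{ik}\ge0$ with $\sum_kP_{ik}\le P$, treats interference as noise, and obtains the rate
\[
\Pi_i=\sum_{k=1}^K\frac12\log\left(1+\frac{g_{ii}P_{ik}}{N_0+\sum_{j\ne i}g_{ji}P_{jk}}\right),
\]
where $P,N_0>0$. The \emph{type} of user $i$ is $\vv g_i=(g_{ii},g_{i+1,i},\dots,g_{i+M,i})$, with indices taken modulo $N$. Only user $i$ observes it.

\begin{assumption}\label{as:iid}
The types $\vv g_1,\dots,\vv g_N$ are i.i.d., with a commonly known distribution $F$ on $(0,\infty)^N$.
\end{assumption}

The coordinates of a single type may be dependent, and $F$ need not have a density or bounded support. A strategy assigns a possibly random allocation to each type, and different users randomize independently. In a \emph{Bayes-Nash equilibrium} (BNE), each type of each user maximizes its conditional expected rate. The BNE is \emph{symmetric} if all users have the same strategy. The \emph{flat} strategy always puts $P/K$ on every subchannel.

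We measure power in units of $P/K$, and describe a type by
\[
n=\frac{KN_0}{Pg_{ii}},\qquad r_j=\frac{g_{i+j,i}}{g_{ii}}\quad(1\le j\le M).
\]
The map $\vv g_i\mapsto(n,r_1,\dots,r_M)$ is a diffeomorphism of $(0,\infty)^N$. We write $r=\sum_jr_j$.

A user's expected rate is strictly increasing and strictly concave in its own powers. Hence each type has a unique best response, which uses the whole budget. In particular, every BNE is pure.

Suppose all opponents use the same pure strategy with full power. Let $\vv Y=(Y_1,\dots,Y_K)$ be the allocation that it gives to a random type, so $\sum_kY_k=K$. By Assumption~\ref{as:iid}, a user of a fixed type faces normalized interference
\[
I_k=\sum_{j=1}^Mr_jY_k^{(j)},
\]
where the $\vv Y^{(j)}$ are independent copies of $\vv Y$. Its best response $\vv X$ maximizes $\sum_k\E\log(n+X_k+I_k)$. Denote the harmonic mean of a positive random variable $S$ by $H(S)=1/\E[1/S]$. By the Karush-Kuhn-Tucker conditions, a vector $\vv X\ge0$ with $\sum_kX_k=K$ is the best response if and only if there is a level $L$ such that
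\begin{equation}\label{eq:kkt}
H(n+X_k+I_k)\ge L\ \text{ for all }k,\qquad\text{with equality if }X_k>0.
\end{equation}
Thus the flat strategy is always a symmetric BNE. To prove uniqueness, it suffices to show that every symmetric BNE has $\vv Y=\vv 1$ almost surely, since every type then responds with $\vv 1$.

For a bounded random variable $Y\ge0$ and $p>0$, define the gap
\begin{equation}\label{eq:gap}
G_Y(p)=p+\E Y-H(p+Y)=\min_{h\in\mathbb R}\E\left[\frac{(Y-h)^2}{p+Y}\right].
\end{equation}
For the second equality, put $S=p+Y$ and minimize $\E[(S-c)^2/S]=\E S-2c+c^2\E[1/S]$ over $c$. The formula shows that $G_Y$ is nonnegative and nonincreasing, and that it is strictly decreasing if $Y$ is not constant. Also, $G_Y(p)$ is a concave function of $1/p$, because it is a minimum of such functions.

\subsection{Bounded Total Interference}
\label{sec:total}

We can now state the main theorem.

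\begin{theorem}\label{thm:main}
Let $N,K\ge2$. Suppose Assumption~\ref{as:iid} holds and $\sum_{j\ne i}g_{ji}\le3g_{ii}$ almost surely. Then the flat strategy is the unique symmetric BNE, pure or mixed.
\end{theorem}

The idea is to compare each type's allocation with the mean allocation. The comparison bounds the variance of $\vv Y$ by the gaps \eqref{eq:gap}, and the next lemma shows that the gaps are too small to sustain any variance. We write $x^+=\max(x,0)$.

\begin{lemma}\label{lem:key}
Every bounded random variable $Y\ge0$ satisfies
\[
3\,\E\big[(Y-\E Y)^+\,G_Y(Y/3)\big]\le\Var Y,
\]
where the integrand is taken to be zero when $Y\le\E Y$.
\end{lemma}

Here the deterministic function $G_Y$ is evaluated at the random point $Y/3$. The lemma is proved in the appendix.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a symmetric BNE, and let $\vv m=\E\vv Y$ and $G_k=G_{Y_k}$. Consider a type with $r\le3$ and equilibrium allocation $\vv X$. Put
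\[
\vv x=\vv X-\vv m,\qquad p_k=\frac{n+X_k}{r},\qquad H_k=H(n+X_k+I_k).
\]
By \eqref{eq:kkt}, $\sum_kX_kH_k=KL\le\sum_km_kH_k$. Therefore
\begin{equation}\label{eq:test}
\sum_kx_kH_k\le0 .
\end{equation}
Since $n+X_k+I_k=r\sum_j(r_j/r)(p_k+Y_k^{(j)})$, convexity of $s\mapsto1/s$ gives $H_k\ge rH(p_k+Y_k)$. A harmonic mean is at most the arithmetic mean, so
\[
n+X_k+rm_k-rG_k(p_k)\ \le\ H_k\ \le\ n+X_k+rm_k .
\]
Insert the lower bound in \eqref{eq:test} when $x_k>0$, and the upper bound otherwise. As $\sum_kx_k=0$, this yields
\begin{equation}\label{eq:type}
\|\vv x\|^2+(1+r)\langle\vv x,\vv m\rangle\le rB,\qquad B=\sum_kx_k^+G_k(p_k)\ge0 .
\end{equation}
In particular $\langle\vv x,\vv m\rangle\le B$. Adding $3-r$ times this inequality to \eqref{eq:type}, we obtain
\[
\|\vv x\|^2+4\langle\vv x,\vv m\rangle\le3B .
\]

The coefficients no longer depend on the type, so we average over types. The vector $\vv X$ then has the law of $\vv Y$, and $\E\vv x=0$. Hence
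\[
\sum_k\Var Y_k\le3\sum_k\E\big[(X_k-m_k)^+G_k(p_k)\big].
\]
We have $p_k>X_k/3$, because $n>0$ and $r\le3$. If $Y_k$ is constant, the $k$th terms on both sides vanish. If it is not, then $G_k$ is strictly decreasing and $\Prob(X_k>m_k)>0$, so Lemma~\ref{lem:key} gives
\[
3\,\E\big[(X_k-m_k)^+G_k(p_k)\big]<3\,\E\big[(X_k-m_k)^+G_k(X_k/3)\big]\le\Var Y_k .
\]
It follows that every $Y_k$ is constant.

Thus almost every type has $\vv X=\vv m$ and $H_k=n+(1+r)m_k$. A subchannel with the largest $m_k$ carries positive power, so by \eqref{eq:kkt} it also has the smallest $m_k$. Hence $\vv m=\vv 1$.
\end{proof}

The word ``symmetric'' cannot be omitted. Suppose $N=2$, $K$ is even, and $r\ge1$ for all types. Then \eqref{eq:kkt} shows that it is a BNE for the two users to spread evenly over opposite halves of the band.

\subsection{Bounded Individual Interference}
\label{sec:indiv}

In a crowded band the total $r$ may be large even though no interferer is as strong as the desired signal. A different argument covers this case.

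\begin{theorem}\label{thm:indiv}
Let $N,K\ge2$. Suppose Assumption~\ref{as:iid} holds and $\max_{j\ne i}g_{ji}\le g_{ii}$ almost surely. Then the flat strategy is the unique symmetric BNE, pure or mixed.
\end{theorem}

\begin{proof}
Suppose some symmetric BNE is not flat. Since $\sum_k\E Y_k=K$, there is a subchannel $k$ such that $m=\E Y_k\ge1$ and $Y_k$ is not almost surely $1$. Its essential supremum $b$ exceeds $1$. Let $W_0,\dots,W_M$ be independent copies of $Y_k$.

For each type, the average of $n+X_l+I_l$ over the subchannels $l$ equals $n+1+r$. By \eqref{eq:kkt} and convexity,
\[
\frac1L\ge\frac1K\sum_l\E\frac1{n+X_l+I_l}\ge\frac1{n+1+r}.
\]
A type with $X_k>0$ therefore has $H(n+X_k+I_k)\le n+1+r$. Since $G_{I_k}$ is nonincreasing, it also has $H(X_k+I_k)\le1+r$. Choose a sequence of types along which $X_k\to b$ and $(r_1,\dots,r_M)$ converges in $[0,1]^M$. Keeping the same notation for the limit, we get
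\begin{equation}\label{eq:top}
(1+r)\,\E[1/S]\ge1,\qquad S=b+\sum_{j=1}^Mr_jW_j .
\end{equation}

Put $r_0=1$ and $T=\sum_{j=0}^Mr_jW_j$, and read $0/0$ as $0$. We claim that
\begin{equation}\label{eq:swap}
\E[W_j/T]\ge\E[W_0/S]=m\,\E[1/S]\qquad\text{whenever }r_j>0 .
\end{equation}
The equality holds because $W_0$ is independent of $S$. For $j=0$ the inequality follows from $T\le S$. For $j\ge1$, let $T'$ be obtained from $T$ by exchanging $W_0$ and $W_j$. Then $\E[W_j/T]=\E[W_0/T']$, and
\[
S-T'=b-(1-r_j)W_j-r_jW_0\ge0
\]
since $r_j\le1$. This proves the claim.

Combining \eqref{eq:top} and \eqref{eq:swap},
\[
1\ge\Prob(T>0)=\sum_{j:\,r_j>0}r_j\E[W_j/T]\ge(1+r)\,m\,\E[1/S]\ge m\ge1 .
\]
So equality holds throughout. Thus $m=1$, and $T>0$ almost surely, which forces $W_0>0$ almost surely. Equality in \eqref{eq:swap} for $j=0$ then gives $T=S$, that is, $W_0=b$ almost surely. This contradicts $m=1<b$.
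\end{proof}

\section{Games with Strong Interference: Non-Flat Equilibria}
\label{sec:strong}

We next show that the constants in Theorems~\ref{thm:main} and~\ref{thm:indiv} cannot be raised. Section~\ref{sec:construct} constructs the equilibria, and Section~\ref{sec:two} proves that the construction is optimal for two users and two subchannels.

\subsection{An Equilibrium with Two Classes of Types}
\label{sec:construct}

Call $F$ \emph{regular} if it has a continuous density with compact support in $(0,\infty)^N$. Our examples are regular, so for $N=2$ they meet the distributional assumptions of \cite{AJG}.

\begin{theorem}\label{thm:examples}
Under Assumption~\ref{as:iid}, the following hold.
\begin{enumerate}
\item For all $N,K\ge2$ and $R>R_K$, there is a regular $F$ with $\sum_{j\ne i}g_{ji}\le Rg_{ii}$ almost surely for which a non-flat symmetric BNE exists.
\item For every $R>1$, all sufficiently large $N$, and all $K$ sufficiently large in terms of $N$ and $R$, there is a regular $F$ with $\max_{j\ne i}g_{ji}\le Rg_{ii}$ almost surely for which a non-flat symmetric BNE exists.
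\end{enumerate}
\end{theorem}

In these equilibria, subchannel $1$ has more interference on average than the others, but its interference is also more variable. Types with a low signal-to-noise ratio care mainly about the mean, and avoid it. Types with a high signal-to-noise ratio value the chance of finding it quiet, and favor it. These two responses reproduce the variability.

Consider allocations that put $y$ on subchannel $1$ and $\hat y=(K-y)/(K-1)$ on each other subchannel. Suppose the opponents' powers on subchannel $1$ are independent copies $W_j$ of a variable $W$. For a type $\theta=(n,r_1,\dots,r_M)$, define
\[
\Phi(y,\theta;W)=\E\frac1{n+y+\sum_jr_jW_j}-\E\frac1{n+\hat y+\sum_jr_j\hat W_j}.
\]
By \eqref{eq:kkt}, a value $y\in(0,K)$ gives the best response among all allocations if $\Phi=0$. The value $y=0$ does so if $\Phi\le0$.

\begin{lemma}\label{lem:build}
Let $\vv\rho\in[0,\infty)^M$ have coordinate sum $\rho$. Let $W$ equal $b\in(1,K)$ with probability $\alpha\in(0,1)$, and $0$ otherwise. Suppose that
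\begin{equation}\label{eq:conds}
\rho(\alpha b-1)>1\qquad\text{and}\qquad\Phi\big(b,(0,\vv\rho);W\big)>0 .
\end{equation}
Then for every $\delta>0$ there is a regular $F$, with $r_j\le\rho_j+\delta$ almost surely for all $j$, that has a non-flat symmetric BNE.
\end{lemma}

\begin{proof}
As $n\to\infty$,
\[
n^2\,\Phi\big(y,(n,\vv\rho);W\big)\longrightarrow-\frac K{K-1}\big[y-1+\rho(\alpha b-1)\big].
\]
The limit is negative for both $y=0$ and $y=b$. By the intermediate value theorem, there is $\theta_1=(n_1,\vv\rho)$ with $n_1>0$ and $\Phi(b,\theta_1;W)=0$. There is also $\theta_2=(n_2,\vv\rho)$ with $n_2>n_1$ and $\Phi(0,\theta_2;W)<0$.

It remains to smooth these two types. Let $U$ have a continuous density on $\mathbb R^N$ with support $Q=[1,2]^N$. For small $\eta>0$, let the type be $\theta_1+\eta U$ with probability $\alpha$, and $\theta_2+\eta U$ otherwise. This distribution is regular, its two clusters are disjoint, and $r_j\le\rho_j+\delta$.

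Let $C(Q)$ be the space of continuous functions on $Q$ with the supremum norm. For $y\in C(Q)$, let $W_y$ equal $y(U)$ with probability $\alpha$ and $0$ otherwise, and set
\[
\Psi(\eta,y)(q)=\Phi\big(y(q),\theta_1+\eta q;W_y\big),\qquad q\in Q .
\]
Near $(\eta,y)=(0,b)$ all denominators are bounded away from zero. So $\Psi$ is a continuously differentiable map from a neighborhood of this point in $\mathbb R\times C(Q)$ to $C(Q)$, and $\Psi(0,b)=0$. Its derivative in $y$ there is
\[
\varphi\longmapsto-A\varphi-A'\,\E\varphi(U),\qquad A=\E\Lambda>0,\quad A'=\E\Big[\Lambda\sum_j\rho_jW_j/b\Big]\ge0 .
\]
Here $\Lambda=S^{-2}+\tilde S^{-2}/(K-1)$, where $S$ and $\tilde S$ are the two denominators in $\Phi(b,\theta_1;W)$. This operator multiplies constants by $-(A+A')$ and functions of mean zero by $-A$, so it is invertible.

The implicit function theorem gives functions $y_\eta$ with $\Psi(\eta,y_\eta)=0$ and $y_\eta\to b$ uniformly as $\eta\to0$. For small $\eta$ we have $1<y_\eta<K$, and by continuity $\Phi(0,\theta_2+\eta q;W_{y_\eta})<0$ for all $q\in Q$. Let type $\theta_1+\eta q$ play $y_\eta(q)$, let type $\theta_2+\eta q$ play $0$, and let types outside the support play their best responses. This is a non-flat symmetric BNE.
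\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:examples}]
For part 1, choose $\rho\in(R_K,R)$ and $\vv\rho=(\rho,0,\dots,0)$. Let $z$ attain the minimum in \eqref{eq:RK}, and set
\[
b=1+z,\qquad c=\frac{K-b}{K-1},\qquad d=\frac K{K-1},\qquad\alpha=\frac{1+\rho}{\rho b}.
\]
Since $\rho>1/z$, we have $1-\alpha=(\rho z-1)/(\rho b)>0$. Using $b-c=dz$, we compute
\begin{align*}
\Phi\big(b,(0,\vv\rho);W\big)
&=\frac\alpha{1+\rho}\left(\frac1b-\frac1c\right)+(1-\alpha)\left(\frac1b-\frac1{c+\rho d}\right)\\
&=\frac d{\rho b^2}\left(-\frac zc+\frac{(\rho z-1)(\rho-z)}{c+\rho d}\right)
=\frac{dz}{b^2(c+\rho d)}\left(\rho-z-\frac1z-\frac dc\right).
\end{align*}
The last bracket equals $\rho-R_K>0$. Also $\rho(\alpha b-1)=1$. After a small increase in $\alpha$, both conditions in \eqref{eq:conds} hold, and Lemma~\ref{lem:build} applies with $\delta=(R-\rho)/M$.

For part 2, fix $s\in(1,R)$ and $b>(s+1)/(s-1)$. Take $\vv\rho=(s,\dots,s)$ and $\alpha b=1+2/(Ms)$. Then $\alpha<1$ for large $M$, and $\rho(\alpha b-1)=2$. Let $S=b+s\sum_jW_j$, whose mean is $\bar S=Ms+b+2$. We have
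\[
\bar S^2\left(\E\frac1S-\frac1{1+Ms}\right)=\E\frac{(S-\bar S)^2}S-\frac{(b+1)\bar S}{1+Ms}.
\]
As $M\to\infty$, we have $\alpha\to1/b$, $\Var S/M\to s^2(b-1)$, and $S/M\to s$ in probability. By the central limit theorem for binomial variables, $(S-\bar S)^2/S$ converges in law to $s(b-1)$ times the square of a standard normal variable. By Fatou's lemma, the lower limit of the right side is at least $s(b-1)-(b+1)>0$.

Thus $\E[1/S]>1/(1+Ms)$ for all large $M$. For any such $M$, the quantity $\Phi(b,(0,\vv\rho);W)$ tends to $\E[1/S]-1/(1+Ms)$ as $K\to\infty$. So \eqref{eq:conds} holds for all large $K$, and we apply Lemma~\ref{lem:build} with $\delta=R-s$.
\end{proof}

\subsection{The Game with Two Users and Two Subchannels}
\label{sec:two}

For $K=2$, the minimum in \eqref{eq:RK} is attained at $z\approx0.394$ and equals $R_2\approx6.232$. Together with Theorem~\ref{thm:examples}, the next result identifies $R_2$ as the exact threshold for two users.

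\begin{theorem}\label{thm:two}
Let $N=K=2$ and $0<R<R_2$. Suppose Assumption~\ref{as:iid} holds and $g_{21}\le Rg_{11}$ almost surely. Then the flat strategy is the unique symmetric BNE, pure or mixed.
\end{theorem}

\begin{proof}
Choose $\varepsilon$ with $R<1/\varepsilon<R_2$. In a symmetric BNE write $\vv Y=(1+Z,1-Z)$, and suppose that $Z$ is not almost surely zero. Define
\[
\psi_\tau(x)=\frac x{1-\tau x^2},
\]
which is odd and strictly increasing for $|x|<\tau^{-1/2}$. A type $(n,r)$ chooses $\zeta\in[-1,1]$ to maximize $\E\log\big((n+1+r)^2-(\zeta+rZ)^2\big)$. The derivative in $\zeta$ is a negative multiple of $\E\psi_\tau(Z+\zeta/r)$, where
\[
\tau=\frac{r^2}{(n+1+r)^2}<\frac1{(1+1/r)^2}<\frac1{(1+\varepsilon)^2}.
\]
So $\E\psi_\tau(Z+\zeta/r)$ is nonpositive if the type plays $\zeta>0$, and nonnegative if it plays $\zeta<0$. It follows that $Z$ takes both signs with positive probability.

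Let $u$ and $-v$ be the essential supremum and infimum of $Z$, so $u,v\in(0,1]$. Since $\varepsilon R<1$, some type with $r\le R$ has $\zeta/r\ge\varepsilon u$, and another has $\zeta/r\le-\varepsilon v$. Hence there are $\tau,\sigma\in(0,(1+\varepsilon)^{-2})$ with
\begin{equation}\label{eq:two}
\E\psi_\tau(Z+\varepsilon u)\le0\le\E\psi_\sigma(Z-\varepsilon v).
\end{equation}

We now reduce to a two-point law. The Fenchel-Bunt theorem \cite{HL} states that each point in the convex hull of a compact connected subset of $\mathbb R^2$ is a convex combination of two points of the subset. Apply it to the curve $x\mapsto(\psi_\tau(x+\varepsilon u),\psi_\sigma(x-\varepsilon v))$ on $[-v,u]$. We obtain a law on two points $x_1\le x_2$ of $[-v,u]$ that satisfies \eqref{eq:two}. These inequalities force $x_1<0<x_2$, with positive mass at both points. By monotonicity, \eqref{eq:two} remains true when $u$ and $v$ are decreased to $x_2$ and $-x_1$.

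We may therefore assume that $Z=u$ with probability $\alpha\in(0,1)$ and $Z=-v$ otherwise. By the symmetry of \eqref{eq:two}, we may also assume $u\le v$. Then
\[
\alpha\psi_\tau((1+\varepsilon)u)\le(1-\alpha)\psi_\tau(v-\varepsilon u),\qquad
(1-\alpha)\psi_\sigma((1+\varepsilon)v)\le\alpha\psi_\sigma(u-\varepsilon v).
\]
In particular $v-\varepsilon u$ and $u-\varepsilon v$ are positive. Multiplying the two inequalities gives
\begin{equation}\label{eq:product}
1<\frac{(1+\varepsilon)^2uv}{(v-\varepsilon u)(u-\varepsilon v)}
\le\frac{1-\tau(1+\varepsilon)^2u^2}{1-\tau(v-\varepsilon u)^2}\cdot
\frac{1-\sigma(1+\varepsilon)^2v^2}{1-\sigma(u-\varepsilon v)^2}.
\end{equation}
The second factor on the right is at most $1$, since $u\le v$. So the first exceeds $1$, which means $v-\varepsilon u>(1+\varepsilon)u$. The first factor is then increasing in $\tau$, and is at most its value at $\tau=((1+\varepsilon)v)^{-2}$. With $z=u/v\in(\varepsilon,1)$, inequality \eqref{eq:product} now gives
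\[
\frac z{(1-\varepsilon z)(z-\varepsilon)}\le\frac{1-z^2}{(1+\varepsilon)^2-(1-\varepsilon z)^2}=\frac{1-z}{\varepsilon(2+\varepsilon-\varepsilon z)} .
\]
Clearing denominators,
\[
0\le(1-z)(1-\varepsilon z)(z-\varepsilon)-\varepsilon z(2+\varepsilon-\varepsilon z)
=z(1-z)\left[1-\varepsilon\left(z+\frac1z+\frac2{1-z}\right)\right].
\]
Thus $1/\varepsilon\ge R_2$, contrary to the choice of $\varepsilon$.
\end{proof}

\section{Conclusion}

With flat fading, i.i.d.\ types and unrestricted power allocations, equal spreading is the only symmetric equilibrium as long as the total cross gain is at most three times the direct gain. No larger constant works for all $K$, because devices with different signal-to-noise ratios can then disagree about which subchannel is best. For two users, the threshold is $R_2\approx6.232$ when $K=2$, and it lies in $[3,R_K]$ when $K\ge3$. This interval has length at most $2/(K-2)$. We have not determined whether the threshold equals $R_K$ for each fixed $K\ge3$.

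\appendix
\section{A Variance Bound for the Harmonic Mean}

Here we prove Lemma~\ref{lem:key}. We first replace the random argument $Y/3$ by a single number $p$, and then bound $G_Y(p)$.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
We may assume that $Y$ is not constant. Both sides are homogeneous of degree two in $Y$, so we may also assume $\E Y=1$. Let $\xi=Y-1\ge-1$ and $D=\E\xi^+=\E(-\xi)^+>0$. Define two probability measures, carried by $\{\xi>0\}$ and $\{\xi<0\}$, through
\[
\E_+[f]=\frac{\E[\xi^+f]}D,\qquad\E_-[f]=\frac{\E[(-\xi)^+f]}D .
\]
Define $u$, $w$, $a$ and $p$ by
\[
u=\E_+[\xi],\qquad w=\E_-[|\xi|],\qquad\frac1{1+a}=\E_+\left[\frac1{1+\xi}\right],\qquad p=\frac{1+a}3 .
\]
Then $\Var Y=D(u+w)$ and $0<w\le1$, and Jensen's inequality gives $0<a\le u$. Since $\E_+[3/Y]=1/p$ and $G_Y$ is concave in the reciprocal of its argument,
\[
\E[\xi^+G_Y(Y/3)]=D\,\E_+[G_Y(Y/3)]\le D\,G_Y(p).
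\]
It therefore suffices to prove that $(u+w)/G_Y(p)\ge3$.

Let $\mu=1+p=(4+a)/3$ and $J=\E[\xi^2/(\mu+\xi)]$. From the identity
\[
\frac1{\mu+\xi}=\frac1\mu-\frac\xi{\mu^2}+\frac{\xi^2}{\mu^2(\mu+\xi)}
\]
we get $H(p+Y)=\mu^2/(\mu+J)$, and hence
\begin{equation}\label{eq:recip}
\frac1{G_Y(p)}=\frac1\mu+\frac1J .
\end{equation}
The function $x\mapsto x/(\mu+x)$ is concave for $x>0$. Moreover $\mu+\xi\ge p$ and $\mu+u\ge\mu+a=4p$. Therefore
\begin{equation}\label{eq:J}
\frac JD=\E_+\left[\frac\xi{\mu+\xi}\right]+\E_-\left[\frac{|\xi|}{\mu+\xi}\right]
\le\frac u{\mu+u}+\frac wp\le\frac{u+4w}{4p}.
\end{equation}
For $x>0$, the quantity $1/x$ is a convex function of $1/(1+x)$, and also of $x$. Two applications of Jensen's inequality give
\begin{equation}\label{eq:D}
\frac1D\ge\frac{\Prob(\xi\ne0)}D=\E_+\left[\frac1\xi\right]+\E_-\left[\frac1{|\xi|}\right]\ge\frac1a+\frac1w .
\end{equation}
Combining \eqref{eq:recip}--\eqref{eq:D}, we find
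\[
\frac{u+w}{G_Y(p)}\ge\frac{u+w}\mu+4p\,\frac{a+w}{aw}\cdot\frac{u+w}{u+4w}
\ge\frac{3(a+w)}{4+a}+\frac{4(1+a)(a+w)^2}{3aw(a+4w)} .
\]
The last step holds because the middle expression increases with $u$, and $u\ge a$. The right side is at least $3$ if and only if
\[
\Delta=4(1+a)(4+a)(a+w)^2-9aw(a+4w)(4-w)\ge0 .
\]
Put $t=1-w\ge0$. Substituting $1+a=(a+w)+t$, $4+a=(a+4w)+4t$ and $4-w=3w+4t$, and collecting powers of $t$, we obtain
\[
\Delta=(a+4w)^2(2a-w)^2+4t\big[5a^3+w(9a^2-15aw+8w^2)\big]+16t^2(a+w)^2 .
\]
The form $9a^2-15aw+8w^2$ is positive definite, since $15^2<4\cdot9\cdot8$. Hence $\Delta\ge0$, and the lemma follows.
\end{proof}

\end{document}
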